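# EF21-SignMuon on Strongly Convex Objectives: Divergence under Every Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

EF21-SignMuon transmits Muon's polar factor at one bit per parameter, using a scaled sign with error feedback. Smirnova and Kravatskiy (2026) showed that each constant step size and momentum admits a nonconvex objective on which the loss grows linearly, and asked whether a convex one exists. We give strongly convex objectives, already at their size $2\times2$, on which the gradient diverges and the loss grows quadratically. At size $4\times4$ we determine the worst case up to constants. For every step-size and momentum schedule, one objective with smoothness $L$, initial gap at most $\Delta$ and bounded condition number has gradient norm $\Theta(\sqrt{L\Delta}+L\sum_{s\le t}\eta_s)$ at every iterate $t$. No tuning therefore yields a stationarity guarantee, even for the best iterate. Finally, we exchange the quantifiers: in a larger fixed dimension, a *single* strongly convex quadratic makes the method diverge for *every* constant step size and *every* momentum.

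## 1 Introduction

Muon steps along the polar factor of its momentum matrix (Jordan et al. 2024). One way to send this direction at one bit per entry is to keep an estimate of it and transmit the scaled sign of the residual. This is EF21-SignMuon. Smirnova and Kravatskiy (2026) found that it trains well, but proved in their Theorem 4 that for every $(L,\eta,\mu)$ its loss grows linearly on some $L$-smooth, bounded-below objective.

That theorem leaves three routes to a positive result. Its objective is nonconvex, and their Remark 2 leaves the convex case open. The gradient on its divergent tail is only $\mathcal O(L\eta)$, so small or decaying steps might still produce small gradients. And the objective is built from $(\eta,\mu)$, so each fixed problem might admit some good pair.

We close all three. Write $S_t=\eta_1+\dots+\eta_t$.

| Result | Objective | Size | Tuning covered | Gradient norm |
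|---|---|---|---|---|
| Earlier theorem | nonconvex, depends on the tuning | $2\times2$ | constant $\eta,\mu$ | $\mathcal O(L\eta)$ |
| Theorem 1 | strongly convex, depends on the tuning | $2\times2$ | all schedules | $\Omega(S_t-\eta_1)$ |
| Theorem 2 | the same, with absolute constants | $4\times4$ | all schedules and continuous adaptive rules | $\Theta(\sqrt{L\Delta}+LS_t)$ |
| Theorem 3 | one strongly convex quadratic | fixed, large | all constant $\eta,\mu$, and schedules of small variation | $\Theta(1+S_t)$ |

Growth of order $S_t$ is the fastest that smoothness permits (Proposition 1). All proofs are in the appendix.

## 2 Related Work

**Sign compression and error feedback.** Karimireddy et al. (2019) showed that the scaled sign is contractive, and Richtárik et al. (2021) introduced EF21. Applied before the polar factor, EF21 converges on smooth objectives (Gruntkowska et al. 2025). Mishra et al. (2026) analyse the signed polar factor without error feedback, under alignment assumptions.

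**Negative results for Muon.** The closest work is Smirnova and Kravatskiy (2026). We borrow two of their ideas: an alternating component of the target can dictate the compressor's shared scale, and the momentum recursion can be inverted to prescribe targets. Parshakova et al. (2026) show that uncompressed Muon fails to converge on nonsmooth convex functions, by reducing it to signed momentum on diagonal matrices. Theorem 3 uses a reduction of the same kind. Gonon et al. (2026) show that constant-step Muon can miss small neighbourhoods of a quadratic's minimizer. In our examples the iterates escape to infinity.

**Counterexamples by interpolation.** Prescribing a trajectory and then fitting a convex function to it is an established technique (Taylor et al. 2017; Bolte and Pauwels 2020; Goujaud et al. 2023). Theorems 1 and 2 apply it through the extension theorem of Azagra and Mudarra (2016).

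## 3 Problem Statement

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$ using exact gradients, and put $r=\min(m,n)$ and $f^*=\inf f$. The function is *$L$-smooth* if
$$\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{2\to2},$$
where the norms are nuclear and spectral. It is *$\lambda$-strongly convex* if $f-\frac\lambda2\|\cdot\|_F^2$ is convex. Smoothness gives
$$f(X)-f^*\ge\|\nabla f(X)\|_*^2/(2L),\tag{1}$$
so a diverging gradient implies a diverging loss.

Let $\operatorname{polar}(Y)=UV^\top$, where the SVD keeps only the nonzero singular values, and let $\mathcal C(Y)=\operatorname{mean}|Y|\,\operatorname{sign}(Y)$. From $X_0=M_0=d_0=0$, EF21-SignMuon iterates
$$\begin{aligned}
G_t&=\nabla f(X_{t-1}),& M_t&=\mu_tM_{t-1}+(1-\mu_t)G_t,\\
D_t&=\operatorname{polar}(\tilde M_t),& d_t&=d_{t-1}+\mathcal C(D_t-d_{t-1}),\\
X_t&=X_{t-1}-\eta_td_t.
\end{aligned}\tag{2}$$
Here $\tilde M_t=M_t$ (standard momentum) or $\tilde M_t=(1-\mu_t)G_t+\mu_tM_t$ (Nesterov momentum). Every residual in our constructions is either zero or has no zero entry, so the convention for $\operatorname{sign}(0)$ is immaterial. For given step sizes, multiplying $f$ by a positive constant does not change the run.

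*Schedules* are arbitrary sequences $\eta_t>0$ and $\mu_t\in[0,1)$. More generally, a *step-size rule* makes $\eta_t$ a function of $G_1,\dots,G_t$ that is continuous and positive wherever $\tilde M_1,\dots,\tilde M_t\ne0$. Examples are every schedule, AdaGrad-norm, and $\eta_t=\gamma\|\tilde M_t\|_*$.

## 4 Theory

### 4.1 Divergence on Strongly Convex Objectives

**Theorem 1 (Strongly convex divergence).** *For every $L>0$, all schedules $(\eta_t),(\mu_t)$ and either momentum variant, there are an $L$-smooth strongly convex $f:\mathbb R^{2\times2}\to\mathbb R$ and $c=c(f)>0$ such that*
$$\|\nabla f(X_t)\|_*\ge c\,(S_t-\eta_1)\qquad(t\ge1).$$

At a constant step size, (1) gives $f(X_t)-f^*=\Omega(t^2)$. This answers the question of Smirnova and Kravatskiy in their own dimension.

The polar factor gives a tiny singular value the same weight as a large one. If the tiny one changes sign at every step, the compressor spends every message on it. The rest of the estimate stays frozen and carries the iterate away. The gradient perturbation that causes the sign changes can be made so small that curvature along the direction of escape absorbs it.

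### 4.2 No Tuning Gives a Stationarity Guarantee

Theorem 1 does not bound the best iterate, and its constant depends on the tuning. At size $4\times4$ both limitations disappear.

**Theorem 2 (Worst case under every tuning).** *Let $c=10^{-7}$. For all $L,\Delta>0$, every momentum schedule, either variant and every step-size rule, there is an $L$-smooth, $cL$-strongly convex $f:\mathbb R^{4\times4}\to\mathbb R$ with $f(0)-f^*\le\Delta$ such that*
$$\|\nabla f(X_t)\|_*\ge c\,\bigl(\sqrt{L\Delta}+LS_t\bigr)\qquad(t\ge0).$$

Thus $\min_{t\le T}\|\nabla f(X_t)\|_*^2\ge c^2L\Delta$, however the tuning depends on $T$, $L$ and $\Delta$. With error feedback applied before the polar factor, the same quantity is $\mathcal O(T^{-1/2})$ (Smirnova and Kravatskiy 2026, Theorem 5). The lower bound has the optimal order:

**Proposition 1 (Matching upper bound).** *On every $L$-smooth $f$ with $f(0)-f^*\le\Delta$,*
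$$\|\nabla f(X_t)\|_*\le\sqrt{2L\Delta}+5mn\sqrt r\,LS_t .$$

### 4.3 One Quadratic for Every Step Size and Momentum

Let $\mathrm{TV}=\sum_{t\ge1}|\eta_{t+1}-\eta_t|$.

**Theorem 3 (A universal quadratic).** *There are absolute constants $m,n$ and $c>0$ with the following property. For all $L,R>0$ there is an $L$-smooth, $cL$-strongly convex quadratic $f:\mathbb R^{m\times n}\to\mathbb R$ such that, for every constant $\mu\in[0,1)$, either variant, and every schedule with $\mathrm{TV}\le(1-\mu)^2R$,*
$$\|\nabla f(X_t)\|_*\ge cL\,(R+S_t)\qquad(t\ge0).$$
*In particular, on this one function the method diverges for every constant step size $\eta>0$ and every $\mu\in[0,1)$.*

The theorem also covers every nonincreasing schedule with $\eta_1\le(1-\mu)^2R$, and every warm-up followed by a decay whose peak is at most half that value.

A fixed objective cannot prescribe the sign changes, so here the dynamics must generate them. The difficulty is to keep the oscillation fast uniformly as $\mu\to1$.

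## 5 Conclusion

Neither strong convexity, nor step-size and momentum schedules, nor choosing constant parameters for the particular problem yields a convergence guarantee for EF21-SignMuon. The results also hold for its federated form, since identical clients reproduce (2).

Like the earlier theorem, they concern the exact polar factor. Our momentum matrices are ill conditioned, so we make no claim about a fixed number of Newton–Schulz iterations. The dimension in Theorem 3 is very large and its starting point is special. We do not know whether that theorem holds at a small size, or whether Theorem 2 holds at size $2\times2$.

## A Appendix

### A.1 Preliminaries: masking, alternation and interpolation

A nonzero matrix is *flat* if all its entries have the same modulus. Matrices $Y,Z$ are *disjoint* if $Y^\top Z=0$ and $YZ^\top=0$. In that case $\operatorname{polar}(Y+Z)=\operatorname{polar}(Y)+\operatorname{polar}(Z)$. A partial isometry $Q$ satisfies $\operatorname{polar}(xQ)=\operatorname{sgn}(x)Q$, where $\operatorname{sgn}0=0$.

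Put $p_\pm=(1,\pm1)^\top/\sqrt2$ and $\Pi_\pm=p_\pm p_\pm^\top$.

**Lemma 1 (Masking).** *If $F$ is flat, $\langle F,E\rangle=0$ and $\max_{ij}|E_{ij}|<|F_{11}|$, then $\mathcal C(F+E)=F$. In particular, if $F_1,\dots,F_l$ are flat and pairwise orthogonal, and $\|F_1\|_F>\sum_{i>1}\|F_i\|_F$, then $\mathcal C(\sum_iF_i)=F_1$.*

**Proof.** We have $\operatorname{sign}(F+E)=\operatorname{sign}F$. Hence $\operatorname{mean}|F+E|=|F_{11}|+\langle\operatorname{sign}F,E\rangle/(mn)=|F_{11}|$. ∎

**Lemma 2 (Alternation).** *Let $\sigma_0=\sigma_1=0$ and $\sigma_t=(-1)^t$ for $t\ge2$. For every momentum schedule and all $\delta_t>0$, there are scalar gradients $\xi_t$ with $\xi_1=0$ and $|\xi_t|\le\delta_t$ whose momentum $\tilde M_t$ has sign $\sigma_t$, in either variant.*

**Proof.** For $\varepsilon_t>0$ put $\xi_t=(\sigma_t\varepsilon_t-\mu_t\sigma_{t-1}\varepsilon_{t-1})/(1-\mu_t)$. The buffer is then $\sigma_t\varepsilon_t$, and the Nesterov momentum is $(1+\mu_t)\sigma_t\varepsilon_t-\mu_t\sigma_{t-1}\varepsilon_{t-1}$. Both have sign $\sigma_t$. Each $\varepsilon_t$ occurs only in $\xi_t$ and $\xi_{t+1}$, so all can be chosen small enough. ∎

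**Lemma 3 (Interpolation).** *Given distinct points $X_t$, values $f_t$ and matrices $G_{t+1}$ for $t\ge0$, let $\Gamma(s,t)=f_s-f_t-\langle G_{t+1},X_s-X_t\rangle$. Suppose that for some $\lambda,\ell>0$ and all $s,t$,*
$$\Gamma(s,t)\ge\lambda\|X_s-X_t\|_F^2,\qquad\|G_{s+1}-G_{t+1}\|_F\le\ell\|X_s-X_t\|_F .$$
*Then some $\lambda$-strongly convex, $r(\lambda+\ell^2/\lambda)$-smooth $f$ has $\nabla f(X_t)=G_{t+1}$ for all $t$.*

**Proof.** We use Theorem 1.3 of Azagra and Mudarra (2016). It states that values and gradients on an arbitrary subset of a Hilbert space extend to a convex function with $M$-Lipschitz gradient, provided that on this subset
$$f(x)-f(y)-\langle G(y),x-y\rangle\ge\|G(x)-G(y)\|^2/(2M).$$

Subtract the values and gradients of $\frac\lambda2\|\cdot\|_F^2$ from our data. The left side remains at least $\frac\lambda2\|X_s-X_t\|_F^2$. The gradient differences do not grow in norm, because
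$$\langle G_{s+1}-G_{t+1},X_s-X_t\rangle=\Gamma(s,t)+\Gamma(t,s)\ge2\lambda\|X_s-X_t\|_F^2.$$
So the theorem applies with $M=\ell^2/\lambda$. Add the quadratic back. Passing from Frobenius norms to the nuclear and spectral norms costs a factor $r$. ∎

**Proof of Proposition 1.** The scaled sign satisfies
$$\|Y-\mathcal C(Y)\|_F^2=\|Y\|_F^2-\|Y\|_1^2/(mn)\le(1-1/(mn))\|Y\|_F^2.$$
With $D_0=0$, the errors $e_t=\|D_t-d_t\|_F$ therefore obey $e_t\le(1-\frac1{2mn})(e_{t-1}+2\sqrt r)$. Hence $e_t\le4mn\sqrt r$ and $\|X_t\|_F\le5mn\sqrt r\,S_t$. Now use smoothness and (1) at $X_0$. ∎

### A.2 Proof of Theorem 1 (Strongly convex divergence)

**Part 1: the gradients.** The matrices $\Pi_+,\Pi_-$ and $W=p_+p_-^\top$ are flat and orthonormal. Take $\sigma_t,\xi_t$ from Lemma 2, with $|\xi_{t+1}|\le\min(\eta_t,\eta_{t+1})/5$ for $t\ge1$. For a small $\zeta>0$ prescribe
$$\begin{aligned}
G_1&=\zeta\bigl(\tfrac45\Pi_++\tfrac35W\bigr),\qquad G_2=-\zeta_1\Pi_+-\zeta_2W+\xi_2\Pi_-,\\
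G_{t+1}&=-(\zeta_1+S_t-\eta_1)\Pi_++\xi_{t+1}\Pi_-\qquad(t\ge2).
\end{aligned}$$
Choose $\zeta_1$ so that $\tilde M_2$ has no $\Pi_+$ component, and $\zeta_2$ so that $M_2$ has no $W$ component. Both are fixed nonnegative multiples of $\zeta$.

**Part 2: the run.** We apply Lemma 1 at each step.

- The matrix $G_1$ has rank one, so $D_1=\frac45\Pi_++\frac35W$ and $d_1=\frac45\Pi_+$.
- Next, $\tilde M_2=(\mathcal O(\zeta)p_++\alpha p_-)p_-^\top$, with $\alpha>0$ independent of $\zeta$. Thus $D_2=\gamma\Pi_-+\gamma'W$ with $(\gamma,\gamma')\to(1,0)$ as $\zeta\to0$. For small $\zeta$ we have $\gamma>\frac45+|\gamma'|$, so $d_2=\frac45\Pi_++\gamma\Pi_-$.
- For $t\ge3$, $\tilde M_t$ has no $W$ component. Its $\Pi_+$ component is negative for small $\zeta$, since that of $M_2$ is $\mathcal O(\zeta)$ and those of $G_3,G_4,\dots$ are at most $-\eta_2$. So $D_t=-\Pi_++\sigma_t\Pi_-$. Inductively, the residual has $\Pi_+$ coefficient $-\frac95$ and a $\Pi_-$ coefficient of modulus at least $1+\gamma>\frac95$. Hence $d_t=\frac45\Pi_++\sigma_t\Pi_-$.

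**Part 3: realization.** Put $x_t=\langle\Pi_+,X_t\rangle=-\frac45S_t$. Let $\varphi'$ be the continuous piecewise affine function with one breakpoint, at $x_1$, such that $\varphi'(x_t)=\langle\Pi_+,G_{t+1}\rangle$. Its slope is $\frac54$ to the left of $x_1$ and positive to the right, so $\varphi$ is strongly convex.

Set $f_t=\varphi(x_t)$. For $s\ne t$ let $\tau=|S_s-S_t|$, so that $\frac45\tau\le\|X_s-X_t\|_F\le2\tau$. There are three cases.

- If $s,t\ge1$, then $\Gamma(s,t)\ge\frac25\tau^2-|\xi_{t+1}|\tau\ge\tau^2/5$.
- The quantities $\Gamma(s,0)$ and $\Gamma(0,1)$ are Bregman divergences of $\varphi$, and so are at least a fixed positive multiple of $\tau^2$.
- For $t\ge2$, $\Gamma(0,t)=\Gamma(0,1)+\Gamma(1,t)+\frac45\eta_1(S_t-\eta_1)$, which gives the same kind of bound.

Also $\|G_{s+1}-G_{t+1}\|_F=\mathcal O(\tau)$, since $|\xi_{s+1}|,|\xi_{t+1}|\le\tau/5$, and $\tau\ge\min(\eta_1,\eta_2)$ whenever an index is $0$ or $1$. Lemma 3 supplies a smooth strongly convex function with these gradients. They satisfy $\|G_{t+1}\|_*\ge S_t-\eta_1$. Rescale the function to be $L$-smooth. ∎

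### A.3 Proof of Theorem 2 (Worst case under every tuning)

Let $\rho=\sqrt{\Delta/L}$, $L_0=2\cdot10^5$, $v=(5,-6)^\top$, and
$$P=\Pi_+\otimes\Pi_+,\qquad A=vv^\top\otimes\Pi_+,\qquad Q=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes\Pi_- .$$
Then $P$ and $Q$ are flat partial isometries, and $Q$ is disjoint from $P$ and $A$. Moreover $\|P\|_F^2=1$, $\|Q\|_F^2=2$, $\|A\|_F=61$ and $\langle A,P\rangle=\frac12$.

**Part 1: the gradients.** Feed the method $G_t=(L/L_0)\hat G_t$, where
$$\hat G_{t+1}=\rho P-\tfrac12S_tA+\xi_{t+1}Q\qquad(t\ge0).$$
For any $\xi_t\in[-1,1]$ this defines the gradients and step sizes recursively. The momentum $\tilde M_t$ is $K\otimes\Pi_+$ plus a multiple of $Q$, where $K=\alpha\Pi_+-\beta vv^\top$. Here $\alpha>0$, while $\beta=0$ at $t=1$ and $\beta>0$ afterwards.

In particular $\tilde M_t\ne0$. So $\eta_t$ is a positive continuous function of $(\xi_1,\dots,\xi_t)\in[-1,1]^t$, and has a positive minimum. Applying Lemma 2 with these minima, we can choose $\xi_t$ so that $\xi_1=0$, the $Q$ coefficient of $\tilde M_t$ has sign $\sigma_t$, and
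$$|\xi_{t+1}|\le\min(\eta_t,\eta_{t+1})/32\qquad(t\ge1).$$

**Part 2: the run.** We claim that $d_t=P+\sigma_tQ$ for $t\ge1$. At $t=1$ the target is the flat matrix $P$, so $d_1=P$.

For $t\ge2$, the matrix $K$ is symmetric with negative determinant. Its polar factor is therefore its normalized traceless part:
$$\operatorname{polar}(K)=\begin{pmatrix}x&y\\y&-x\end{pmatrix},\qquad x^2+y^2=1,\qquad (x,y)\text{ a positive multiple of }(11\beta,\ \alpha+60\beta).$$
Thus $0<x<\frac{11}{61}$ and $0<y\le1$. Every entry of $\operatorname{polar}(K)-\Pi_+$ has modulus below $\frac12+\frac{11}{61}<\frac1{\sqrt2}$. By induction the residual is
$$(\sigma_t-\sigma_{t-1})Q+(\operatorname{polar}(K)-\Pi_+)\otimes\Pi_+,$$
and Lemma 1 compresses it to its first term. This proves the claim.

**Part 3: realization.** Put $\varphi(X)=\rho\langle P,X\rangle+\frac12\langle A,X\rangle^2$ and $f_t=\varphi(X_t)$. Since $\langle A,X_t\rangle=-S_t/2$, we have $\hat G_{t+1}=\nabla\varphi(X_t)+\xi_{t+1}Q$. For $s\ne t$ and $\tau=|S_s-S_t|$, the data $(X_t,f_t,\hat G_{t+1})$ satisfy
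$$\tau^2\le\|X_s-X_t\|_F^2\le3\tau^2,\qquad\Gamma(s,t)\ge\frac{\tau^2}8-2\tau|\xi_{t+1}|\ge\frac{\tau^2}{16},\qquad\|\hat G_{s+1}-\hat G_{t+1}\|_F\le31\tau .$$
Lemma 3, with $\lambda=\frac1{48}$ and $\ell=31$, gives an $L_0$-smooth interpolant $\hat f$. Strong convexity gives $\hat f(0)-\hat f^*\le\|\hat G_1\|_F^2/(2\lambda)=24\rho^2$. Finally,
$$\|\hat G_{t+1}\|_F^2\ge\rho^2-\tfrac12\rho S_t+\tfrac{61^2}4S_t^2\ge\tfrac14(\rho+S_t)^2 .$$
So $f=(L/L_0)\hat f$ has all the stated properties. ∎

### A.4 Proof of Theorem 3 (A universal quadratic)

#### Proof idea

The target will be a constant matrix plus $\sigma_tQ$, where $Q=V_1+\dots+V_k$ is a sum of flat matrices of rapidly decreasing size. By Lemma 1, each step corrects only the first incorrect coefficient of the estimate.

The objective keeps $\sigma_t=-1$ apart from frequent short excursions, which end before the correction reaches $V_k$. Each excursion therefore transmits only part of $Q$. The whole of $Q$ is orthogonal to the large part of the gradient, but these partial sums push strongly uphill.

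To keep the excursions short for every momentum, we make the system overcorrect briefly after each sign change. This is the phase-lead idea of classical control.

Part 1 analyses the resulting scalar system. Part 2 builds the matrices. Part 3 assembles the quadratic, using a second copy of the matrices to make the first step ascend enough to pay for the initial transient at any step size.

#### Proof

**Part 1: the scalar system.** Fix $k\ge5$, $\omega=\frac{15}{16}$, $\mu\in[0,1)$ and $\nu\in\{0,\mu\}$, and put $\kappa=1/(1-\mu)$. Start from $b_0=u_1=0$ and $g_0=0\in\{-1,0,1\}^k$.

At time $t\ge1$, let $\sigma_t=\operatorname{sgn}u_t$. Obtain $g_t=(g_t^1,\dots,g_t^k)$ from $g_{t-1}$ by setting its first entry different from $\sigma_t$, if there is one, to $\sigma_t$. Then put
$$\begin{aligned}
y_t&=\omega+\sigma_t+\tfrac14(\sigma_t-g_t^4),& b_t&=b_{t-1}-\eta_ty_t,\\
\tilde b_t&=b_t-\nu\eta_ty_t,& u_{t+1}&=\mu u_t+\tilde b_t .
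\end{aligned}\tag{3}$$
After $i\le k$ consecutive equal signs, the first $i$ entries of $g$ equal that sign. In particular $g_t^1=\sigma_t$. Also
$$y_t\in[-\tfrac9{16},-\tfrac1{16}]\ \text{ if }\sigma_t=-1,\qquad y_t\in[\tfrac{11}{16},3]\ \text{ otherwise}.\tag{4}$$

**Lemma 4 (Persistent bias).** *There are absolute constants $k,C$ such that for all $\mu,\nu$, all schedules and all $T$,*
$$\sum_{t\le T}\eta_t(g_t^1-g_t^k)\ge\frac{S_T}{20}-C(\eta_1+\kappa^2\,\mathrm{TV}).$$

**Proof.** Call $\sum_{t\in I}\eta_t$ the *mass* of an index set $I$. The constants in Steps 1–3 do not depend on $k$.

*Step 1: a coarse bound.* Let $\delta_t=(1-\mu)u_{t+1}-b_t$. By (3),
$$\delta_t=\mu\delta_{t-1}+(\mu-(1-\mu)\nu)\eta_ty_t,\qquad\delta_0=0.$$
Hence $|\delta_t|\le3\kappa\bar\eta_t$, where $\bar\eta_0=\eta_1$ and $\bar\eta_t=\mu\bar\eta_{t-1}+(1-\mu)\eta_t$. From
$$\bar\eta_t-\eta_{t+1}=\mu(\bar\eta_{t-1}-\eta_t)+\eta_t-\eta_{t+1}$$
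we get $\sum_t|\bar\eta_{t-1}-\eta_t|\le\kappa\,\mathrm{TV}$. So $I_1=\{t:\bar\eta_{t-1}>2\eta_t\}$ has mass at most $\kappa\,\mathrm{TV}$.

Let $t\notin I_1$, so that $|\delta_{t-1}|\le6\kappa\eta_t$. If $|b_{t-1}|>6\kappa\eta_t$, then $\sigma_t=\operatorname{sgn}b_{t-1}$, and (4) gives $|b_t|\le|b_{t-1}|-\eta_t/16$. Otherwise $|b_t|\le9\kappa\eta_t$.

Put $I_2=\{t\notin I_1:|b_{t-1}|>10\kappa\eta_t\}$ and $\psi_t=(|b_t|-9\kappa\eta_t)_+$, with $\eta_0=\eta_1$. Then
$$\psi_t\le\psi_{t-1}+9\kappa|\eta_t-\eta_{t-1}|+3\eta_t\mathbf 1_{t\in I_1}-\tfrac1{16}\eta_t\mathbf 1_{t\in I_2}.$$
Summing shows that $I_2$ has mass at most $192\kappa\,\mathrm{TV}$. Outside $I_1\cup I_2$,
$$|b_t|\le13\kappa\eta_t,\qquad|u_t|=\kappa|b_{t-1}+\delta_{t-1}|\le16\kappa^2\eta_t.\tag{5}$$

*Step 2: an energy that decreases uniformly in $\mu$.* Put $U(u)=|u|+\omega u\ge0$ and $w_t=\frac15\sum_{i=1}^3(\omega+g_t^i)$, and define
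$$H_t(\eta)=\frac{b_t^2}{2\eta^2}+\frac{w_tb_t+U(u_t)}{\eta}+3 .$$
Since $|w_t|\le\frac65$,
$$H_t(\eta)\ge\frac{b_t^2}{4\eta^2}+\frac{U(u_t)}\eta+1,\qquad\Bigl|\frac{\partial H_t}{\partial\log\eta}\Bigr|\le5H_t.\tag{6}$$
We claim that, for absolute $c_0,C_0>0$, whenever $t\ge7$ and $\eta_{t-6},\dots,\eta_t\le2\eta_{t+1}$,
$$H_{t+1}(\eta_{t+1})\le\max\{H_t(\eta_{t+1})-c_0,\ C_0\}.\tag{7}$$

By homogeneity take $\eta_{t+1}=1$. Write $\sigma=\sigma_{t+1}$, $y=y_{t+1}$ and $z=\omega+\sigma$. Since $zu\le U(u)$ for all $u$, we have $U(u_{t+1})=zu_{t+1}\le U(u_t)+z\tilde b_t$. Therefore
$$H_{t+1}(1)-H_t(1)\le\Bigl[w_{t+1}-w_t-\tfrac14(\sigma-g_{t+1}^4)\Bigr]b_t+\tfrac12y^2-w_{t+1}y-\nu\eta_tzy_t.\tag{8}$$

*Case A: $g_t^1=g_t^2=g_t^3=\sigma$.* Then $g_{t+1}^4=\sigma$, $y=z$ and $w_{t+1}=w_t=\frac35z$. Also $\sigma_t=\sigma$, so $zy_t>0$. The right side of (8) is at most $-z^2/10\le-1/2560$.

Outside Case A, the signs $\sigma_{t-2},\dots,\sigma_{t+1}$ are not all equal. We also have $|\tilde b_s-b_t|\le42$ for $t-6\le s\le t$.

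*Case B: not A, and $|b_t|\le500$.* Choose $s\in[t-2,t]$ with $\sigma_s\ne\sigma_{s+1}$. Then $u_su_{s+1}\le0$, so $|u_{s+1}|\le|\tilde b_s|$. Hence $|u_{t+1}|\le3\cdot542$ and $|b_{t+1}|\le503$, which bounds $H_{t+1}(1)$ by an absolute constant.

*Case C: not A, and $|b_t|>500$.* Suppose $b_t>500$. For $s\in[t-6,t]$ we have $\tilde b_s>0$, so $\sigma_s\ge0$ forces $\sigma_{s+1}=1$. Since the last four signs are not all equal, $\sigma_{t-6}=\dots=\sigma_{t-3}=-1$ and $\sigma\ge0$. Thus $g_{t-3}^4=-1$.

A first change of $g^4$ at a time $s\in[t-2,t+1]$ would require $g_{s-1}^1=g_{s-1}^2=g_{s-1}^3=\sigma_s\ge0$. Then $\sigma_{s-1}=\sigma_s=1$, the sign stays $1$ through time $t+1$, and we would be in Case A. So $g_{t+1}^4=-1$.

At most one entry changes per step, so $w_{t+1}-w_t\le(\sigma+1)/5$. The bracket in (8) is therefore at most $-\frac1{20}$. The remaining terms total at most $21$, so the right side of (8) is below $-4$. If $b_t<-500$, the same argument with signs reversed shows that the bracket is at least $\frac1{20}$, with the same conclusion. This proves (7).

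*Step 3: bounded oscillation.* Split time greedily into maximal intervals, called *epochs*, on each of which the total variation of $\log\eta_t$ is at most $\log2$. Let $\eta^{(j)}$ be the first step size of epoch $j$.

The variation of $\eta_t$ from the start of epoch $j-1$ to the start of epoch $j$ is at least $\eta^{(j)}/3$. Otherwise all these steps would exceed $\frac23\eta^{(j)}$ and their logarithmic variation would be below $\frac12$, contradicting maximality. Hence
$$\sum_{j\ge2}\eta^{(j)}\le3\,\mathrm{TV}.\tag{9}$$

Write $e_t=H_t(\eta_t)$. In the first epoch take $s=7$. The zero initial conditions give $e_s=\mathcal O(1)$. In a later epoch, let $s$ be the first index outside $I_1\cup I_2$ that has six predecessors in the epoch. Then $e_s=\mathcal O(\kappa^2)$ by (5).

From $s$ on, (6) and (7) give $e_{t+1}\le\max\{\rho_te_t-c_0,C_0\}$ within the epoch, where $\rho_t=\exp(5|\log(\eta_{t+1}/\eta_t)|)$. These factors are at least $1$ and have product at most $32$. Dividing by their running product gives
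$$e_t\le\max\{32e_s-c_0(t-s),\ 32C_0\}.$$

Discard each epoch's indices up to $s+\lceil32e_s/c_0\rceil$, or the whole epoch if $s$ does not exist. By Step 1 and (9), the discarded mass is $\mathcal O(\eta_1+\kappa^2\mathrm{TV})$.

Put $\beta_t=b_t/\eta_t$. By (6), each retained index has $|\beta_{t-1}|,|\beta_t|\le C_1$ for an absolute $C_1$. Moreover
$$y_t=\beta_{t-1}-\beta_t+\beta_{t-1}(\eta_{t-1}/\eta_t-1).$$
So every interval $I$ of retained indices within an epoch satisfies $\sum_Iy_t\le4C_1$.

*Step 4: the last entry stays at $-1$.* Let $\iota_t=-1$ if $\sigma_t=-1$, and $\iota_t=1$ otherwise. By (4), $16y_t\ge1+10\iota_t$. The intervals above therefore satisfy
$$\sum_{t\in I}\iota_t\le7C_1-|I|/10.\tag{10}$$

Now fix $k>\max(7C_1,4)$. The number $n_t$ of entries of $g_t$ different from $-1$ obeys $n_t\le(n_{t-1}+\iota_t)_+$. By (10), it cannot stay positive for $20k$ consecutive retained indices. In each epoch, also discard the retained indices before its first zero. The total discarded mass keeps the same order.

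Applying (10) to the interval since the latest zero gives $n_t\le7C_1<k$ for the rest of the epoch. But $g^k$ can leave $-1$ only at a step that makes $n_t=k$. Hence $g_t^k=-1$ at all remaining indices.

By (3), $y_t\le-\frac1{16}+\frac54(\sigma_t+1)$. At the remaining indices we thus have
$$g_t^1-g_t^k=\sigma_t+1\ge\tfrac1{20}+\tfrac45y_t .$$
Multiply by $\eta_t$ and sum. Within epoch $j$, the sum of $\eta_ty_t$ telescopes to $\mathcal O(\eta^{(j)})$. Each discarded index contributes at least $-2\eta_t$. Together with (9), this proves the lemma. ∎

**Part 2: the matrices.**

**Lemma 5 (Frames).** *For all $k\ge2$ and $K>0$ there are matrices $P_1,\dots,P_{2k},V_1,\dots,V_k$ of a common shape, called a $k$-frame, with the following properties. Put $P=\sum_jP_j$ and $Q=\sum_iV_i$.*

1. *$P_1,\dots,P_{2k},Q$ are pairwise disjoint partial isometries, and each $P_j$ has rank one.*
2. *$P,V_1,\dots,V_k$ are flat and pairwise orthogonal, with $\|V_i\|_F=3\|V_{i+1}\|_F$ and $\|V_k\|_F\ge K$.*
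3. *There are $K_j\ge K$ such that, for all $g\in\mathbb R^k$,*
$$\Bigl\langle P_j,\sum_ig^iV_i\Bigr\rangle=-K_j(g^j-g^{j+1})\quad(j<k),\qquad\Bigl\langle P_k,\sum_ig^iV_i\Bigr\rangle=0.$$

**Proof.** Write $\mathbf e_j$ for standard basis vectors. Let $q\in\mathbb R^k$ be the positive unit vector with $q_i=3q_{i+1}$. Put
$$\tau_j=\tfrac14(3\mathbf e_{j+1}-\mathbf e_j)\ \ (j<k),\qquad\tau_k=0,\qquad\tau_{k+j}=-\tau_j\ \ (j\le k).$$
Then $\langle q,\tau_j\rangle=0$ and $\sum_j\tau_j=0$.

Let $N\ge2^{k+1}$ be a power of two. Choose $\pi_j:\mathbb F_N\to\{\pm1\}^k$ taking each value $x$ exactly $N2^{-k}(1+\langle\tau_j,x\rangle)$ times. These are nonnegative integers with sum $N$. Coordinate $i$ of $\pi_j$ has mean $\tau_{j,i}$, and products of two distinct coordinates have mean zero.

Define $N\times N(N-1)$ sign matrices by $T_{j,i}(a,\phi)=\pi_j(\phi(a))_i$. Rows are indexed by $a\in\mathbb F_N$ and columns by the affine bijections $\phi$ of $\mathbb F_N$. Every row and column of $T_{j,i}$ has mean $\tau_{j,i}$, and $\langle T_{j,i},T_{j,i'}\rangle=0$ for $i\ne i'$.

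Thus $Y_j=\sum_iq_iT_{j,i}$ has zero row and column sums. The diagonal entries of $Y_jY_j^\top$ equal $N(N-1)$. Its off-diagonal entries are all equal, because the affine group is 2-transitive. Hence $Y_jY_j^\top=N^2I-N\mathbf 1\mathbf 1^\top$, and $Y_j/N$ is a partial isometry disjoint from the all-ones matrix.

Take $2k$ flat orthonormal vectors $h_j$, for example normalized rows of a Hadamard matrix. With $\mathbf e_j\in\mathbb R^{2k}$, set
$$P_j=\mathbf e_jh_j^\top\otimes\frac{\mathbf 1\mathbf 1^\top}{N\sqrt{N-1}},\qquad V_i=\sum_{j=1}^{2k}\mathbf e_jh_j^\top\otimes\frac{q_iT_{j,i}}N .$$
Terms with different $j$ are disjoint, which gives property 1. The matrices $P,V_i$ are flat, the $V_i$ are pairwise orthogonal, and
$$\|V_i\|_F=q_i\sqrt{2k(N-1)},\qquad\langle P_j,V_i\rangle=\sqrt{N-1}\,q_i\tau_{j,i}.$$
Summing over $j$ gives $\langle P,V_i\rangle=0$. Properties 2 and 3 follow for large $N$, with $K_j=\sqrt{N-1}\,q_j/4$. ∎

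**Part 3: the quadratic.** Take $k,C$ from Lemma 4 and put $\Lambda=k+2C$. Take a $k$-frame and a $(k+1)$-frame, the second marked with primes, both with a large $K$.

Let $J,J'$ be the all-ones matrices of their shapes, scaled to unit Frobenius norm. Embed the frames in one space by
$$Y\mapsto Y\otimes J'\otimes\Pi_+,\qquad Y'\mapsto J\otimes Y'\otimes\Pi_-.$$
This preserves the properties in Lemma 5 and makes the two frames disjoint.

Let $\mathcal E$ consist of all $P_j$, all $P_j'$, and $Q'$. Its sum is $D^\circ=P+P'+Q'$. Define
$$A=\sum_{j<k}\frac{P_j}{K_j}+\Lambda\sum_{j\le k}\frac{P_j'}{K_j'}+\varepsilon D^\circ .$$
Choose $K$ large and then $\varepsilon>0$ small, so that
$$\langle A,D^\circ\rangle\le\tfrac1{40},\qquad\|V_{k+1}'\|_F>\|P'\|_F+\|P\|_F.\tag{11}$$

By property 3, the only elements of $\operatorname{span}(P,V_1,\dots,V_k)$ orthogonal to $P_1,\dots,P_k$ are the multiples of $Q$. So $P_1,\dots,P_k,Q$ give a basis of the linear functionals on this span. Let $B$ be their combination satisfying
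$$\Bigl\langle B,\ g^0P+\sum_ig^iV_i\Bigr\rangle=\omega g^0+\tfrac54g^1-\tfrac14g^4.\tag{12}$$
Evaluating at $Q$ shows that the coefficient of $Q$ in $B$ is $\|Q\|_F^{-2}>0$.

Let $\mathcal V$ be the span of $P,P'$ and all $V_i,V_i'$. Since $\langle A,P-\omega Q\rangle=\langle A,P\rangle>0$, some multiple $Z_0$ of $P-\omega Q$ satisfies $\langle A,Z_0\rangle=(\Lambda+1)R$. By (12), $\langle B,Z_0\rangle=0$. With $Z=X+Z_0$ and a small $\theta>0$, set
$$f(X)=\tfrac12\langle A,Z\rangle^2+\frac\theta2\Bigl(\langle B,Z\rangle^2+\sum_{E\in\mathcal E}\langle E,Z\rangle^2\Bigr)+\tfrac12\operatorname{dist}_F(Z,\mathcal V)^2 .$$

This form in $Z$ is positive definite. If it vanishes, then $Z\in\mathcal V$, and orthogonality to all $P_j,P_j'$ places $Z$ in $\operatorname{span}(Q,Q')$. Orthogonality to $B$ and $Q'$ then gives $Z=0$.

*The candidate trajectory.* Consider the list
$$V_1',\ \dots,\ V_{k+1}',\ P',\ P,\tag{13}$$
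whose sum is $D^\circ$. For $t\le k+2$, let $d_t$ be the sum of its first $t$ terms.

From time $k+3$ on, run (3) with the remaining step sizes, taking $\nu=0$ for standard momentum and $\nu=\mu$ for Nesterov momentum. Index its variables by the original time, and take $b_t=u_t=\sigma_t=0$ for $t\le k+2$. Put
$$d_t=D^\circ+\sum_ig_t^iV_i\qquad(t\ge k+3).$$
In particular $d_{k+3}=D^\circ$. Let $Z_t=Z_0-\sum_{s\le t}\eta_sd_s\in\mathcal V$. By (12), $\langle B,Z_t\rangle=b_t$.

By property 3 and (11),
$$\langle A,d_t\rangle\le\frac1{40}-\begin{cases}\Lambda,&t=1,\\0,&2\le t\le k+2,\\g_t^1-g_t^k,&t\ge k+3.\end{cases}$$
Every step size is at most $\eta_1+\mathrm{TV}$. Lemma 4 therefore gives, also when the sum is empty,
$$\sum_{s=k+3}^t\eta_s(g_s^1-g_s^k)\ge\frac{S_t}{20}-\Lambda(\eta_1+\kappa^2\mathrm{TV}).$$
Since $\kappa^2\mathrm{TV}\le R$, for $t\ge1$ we obtain
$$\langle A,Z_t\rangle\ge(\Lambda+1)R+\Lambda\eta_1-\frac{S_t}{40}+\frac{S_t}{20}-\Lambda(\eta_1+R)=R+\frac{S_t}{40}.\tag{14}$$
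The resulting bound also holds at $t=0$.

*The gradients along it.* On $\mathcal V$ the distance term has zero gradient, so
$$\nabla f(Z_t-Z_0)=\langle A,Z_t\rangle A+\theta\Bigl(b_tB+\sum_{E\in\mathcal E}\langle E,Z_t\rangle E\Bigr).$$
This is a combination of $Q$ and the members of $\mathcal E$, which are pairwise disjoint partial isometries. The coefficient of $Q$ is a fixed positive multiple of $b_t$.

Each member of $\mathcal E$ has coefficient at least $\varepsilon$ in $A$. Also $\|Z_t\|_F=\mathcal O(R+S_t)$, with a constant depending only on the matrices already fixed. By (14), we can thus fix $\theta$, independently of $R$ and of the tuning, so that every member of $\mathcal E$ has coefficient at least
$$\varepsilon(R+S_t)/80\tag{15}$$
in this gradient.

*The method follows the candidate.* We argue by induction on $t$. Both momentum variants satisfy
$$\tilde M_{t+1}=\mu\tilde M_t+(1-\mu)\bigl(G_{t+1}+\nu(G_{t+1}-G_t)\bigr).$$
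Comparison with (3) shows that the $Q$ coefficient of $\tilde M_t$ is a fixed positive multiple of $u_t$. Its coefficients on $\mathcal E$ are positive, because it is a nonzero nonnegative combination of past gradients. Hence $D_t=D^\circ+\sigma_tQ$.

For $t\le k+3$ we have $\sigma_t=0$, and the residual is a tail of the list (13). The terms are flat and pairwise orthogonal. By property 2, (11) and $\|P'\|_F>\|P\|_F$, the norm of each exceeds the sum of the norms of its successors. Lemma 1 transmits exactly the next term.

For $t>k+3$ the residual is $\sum_i(\sigma_t-g_{t-1}^i)V_i$. Its nonzero coefficients have modulus $1$ or $2$, and $\|V_i\|_F>2\sum_{l>i}\|V_l\|_F$. Lemma 1 transmits exactly its first nonzero term, which is the update defining $g_t$.

Thus $X_t=Z_t-Z_0$ for all $t$, and (15) gives $\|\nabla f(X_t)\|_*\ge\varepsilon(R+S_t)/80$. The Hessian of $f$ is a fixed positive definite operator. Rescaling $f$ to be $L$-smooth completes the proof. ∎
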